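# Consistent Hilbert Sheaf Laplacians for Measurable Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks for function-valued signals on a manifold are implemented through the Laplacian of a cellular sheaf built on a random sample. Tandon et al. proved that this operator approximates the connection Laplacian of a Hilbert bundle, provided the connection is smooth in operator norm, the signal is $C^3$ or $C^4$, and the bandwidth shrinks slowly. We extend their theorem to unitary transports that are only measurable and have a densely defined energy. No curvature bound is assumed, so time delays are covered. With $n$ samples and bandwidth $t\to0$ on a closed manifold of dimension $m\ge3$, we prove that all bounded continuous filters converge on all square-integrable signals if and only if $nt^{m/2}\to\infty$. The main estimate determines the mean-square sampling error of the resolvent, from above and below, with constants that depend only on the base manifold. In dimensions one and two we obtain sufficient conditions. Finally, we show that finite-rank networks converge with no coupling between rank and sample size, and that spectra need not converge in this generality.

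## 1 Introduction

Many datasets attach a whole function, such as a time series, to each point of a curved domain. Two such functions must be aligned before they can be averaged, and the rule for aligning them is a connection on a bundle of Hilbert spaces. Tandon, Gould, Bhatia, Dominici, Ribeiro and Battiloro [1] built convolutional networks, called *HilbNets*, on this idea. Their main theorem concerns $n$ uniform samples from a closed $m$-manifold and a Gaussian kernel of bandwidth $t=n^{-1/(m+2+\alpha)}$, $\alpha>0$. It states that the rescaled sheaf Laplacian converges to the connection Laplacian, pointwise in probability on $C^3$ sections and in mean square on $C^4$ sections.

The connection in that theorem is smooth in operator norm. In infinite dimensions this is restrictive: it excludes alignment by time delay, whose generator is unbounded. Moreover, a network applies *functions* of the sheaf Laplacian, and these may converge at much smaller bandwidths than the Laplacian itself. We address both points.

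**Related Works.** Pointwise consistency of graph Laplacians goes back to Belkin and Niyogi [2], and the variance scale $(nt^{m/2+1})^{-1}$ is classical for smooth scalar functions [3, 4]. Scalar spectral rates above the connectivity scale appear in [5]. García Trillos, Li and Venkatraman [6] obtain the rate $n^{-2/(m+4)}$, up to logarithms, for eigenpairs in a discrete energy norm. At bounded degree, scalar Euclidean models converge with a homogenized constant [7, 8].

For smooth bundles of finite rank, Singer and Wu [9] proved spectral convergence. Burago, Ivanov, Kurylev and Lu [10] gave error bounds, which depend on the curvature of the connection and require a net much finer than the kernel radius. Their method interpolates a cochain to a section of comparable norm and energy. Proposition 1 shows that this is impossible in our setting. Stalk truncation on a fixed graph is studied in [11].

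We borrow several ideas. Our limit $t\to0$ is a formula of Bourgain–Brezis–Mironescu type [12, 13], and it uses the invariance of Liouville measure as in [10]. Our sampling estimate combines leave-one-out stability [14], sensitivity bounds through a Green function [15], the diamagnetic inequality on graphs [16], and inverse moments in place of uniform ellipticity [17].

**Contribution.**

- **C1.** We define the Laplacian of a *measurable connection* and extend both parts of [1, Theorem 1] to it, with two derivatives and the sharp mean-square bandwidth condition.
- **C2.** We bound the sampling error of the resolvent *uniformly over all connections, fibers and signals*. For $m\ge3$ the bound is attained, up to constants, by every connection and every signal. Filters then converge exactly when the average degree diverges, however slowly. This is our main result.
- **C3.** We deduce consistency of finite-rank HilbNets on all $L^2$ inputs, for every sequence of ranks tending to infinity.

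## 2 Preliminaries

**Signals on Manifolds.** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $m\ge1$, with distance $d_{\mathcal M}$ and uniform probability measure $\mu$. Let $\mathcal H$ be a separable real Hilbert space with norm $|\cdot|$. A Hilbert bundle with fiber $\mathcal H$ has a Borel unitary trivialization, obtained by patching local ones. A signal is therefore an element of $L^2:=L^2(\mu;\mathcal H)$, whose norm we write as $\|\cdot\|$.

Constants $c,C,C_0,t_0>0$ depend only on $\mathcal M$. The bandwidth satisfies $0<t\le t_0$, where $t_0\le\min\{1/e,\operatorname{diam}(\mathcal M)^2\}$ is sufficiently small. With $k_t(x,y)=e^{-d_{\mathcal M}(x,y)^2/4t}$, we have
$$
\int k_t(x,y)\,d\mu(y)\le Ct^{m/2},\qquad \mu(B(x,r))\ge cr^m\quad(0<r\le\operatorname{diam}\mathcal M).\tag{1}
$$

**Geodesic Flow.** Let $T^1\mathcal M$ be the unit tangent bundle, with points $\zeta=(x,\theta)$, and put $-\zeta=(x,-\theta)$. The geodesic flow $\varphi_r$ preserves the Liouville probability measure $\nu$. The lift $\tilde S(x,\theta)=S(x)$ embeds $L^2$ isometrically in $L^2(\nu;\mathcal H)$.

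## 3 Measurable Connections and Their Laplacians

The sheaf of [1] uses transport only along geodesics, so we take this transport as the basic object. Consider unitary operators $P(\zeta,r)$ on $\mathcal H$, for $\zeta\in T^1\mathcal M$ and $r\in\mathbb R$. Assume that $(\zeta,r)\mapsto P(\zeta,r)h$ is Borel for each $h\in\mathcal H$, and that
$$
P(\zeta,r+s)=P(\zeta,r)P(\varphi_r\zeta,s),\qquad P(-\zeta,-r)=P(\zeta,r).\tag{2}
$$
If $y=\exp_x(r\theta)$ lies before the cut point, put $P_{y\to x}=P((x,\theta),r)$. For each $x$ this covers almost every $y$, and (2) gives $P_{x\to y}=P_{y\to x}^{-1}$.

The operators $(U_rF)(\zeta)=P(\zeta,r)F(\varphi_r\zeta)$ form a weakly measurable unitary group on $L^2(\nu;\mathcal H)$. On a separable Hilbert space, such a group is strongly continuous and has a skew-adjoint generator $X$ (the theorems of von Neumann and Stone [18, Section VIII.4], applied after complexification). Set
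$$
H^j=\{S\in L^2:\tilde S\in\operatorname{dom}X^j\},\qquad \|S\|_{H^j}=\|S\|+\|X^j\tilde S\|,\qquad \mathcal Q(S)=m\|X\tilde S\|^2 .\tag{3}
$$
The form $\mathcal Q$, with domain $H^1$, is closed because $X$ is closed.

**Definition 1 (Measurable connection).** The family $P$ is a *measurable connection* if $H^1$ is dense in $L^2$. Its *connection Laplacian* $\Delta_\nabla$ is the nonnegative self-adjoint operator associated with $\mathcal Q$.

**Example 1.** Every compatible Fréchet connection in the sense of [1] is a measurable connection, with $C^j\subset H^j$ and $\Delta_\nabla=\nabla^*\nabla$. See Appendix A.1.

**Example 2 (Time delays).** Let $\mathcal H$ be $L^2(\mathbb R)$ or $L^2(\mathbb R/2\pi\mathbb Z)$, and let $\omega$ be a bounded Borel one-form on $\mathcal M$. Define
$$
(P(\zeta,r)h)(\tau)=h\Big(\tau+\int_0^r\omega(\varphi_s\zeta)\,ds\Big).
$$
If $S=fh$ with $f\in C^\infty(\mathcal M)$ and $h,h'\in\mathcal H$, then $X\tilde S=df(\theta)h+f\omega(\theta)h'$. Hence $H^1$ is dense.

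Such delays motivate the circulant transports in the experiments of [1], but they lie outside the theorem proved there. Indeed, suppose $\omega$ is smooth and $d\omega\ne0$. Then arbitrarily small triangles have a nontrivial shift as holonomy, at operator-norm distance at least $1$ from the identity. This cannot happen for a Fréchet connection in any gauge.

## 4 Discretization via Cellular Sheaves

**Manifold Sampling.** Let $x_1,\dots,x_n$, $n\ge2$, be independent with law $\mu$. Put
$$
N=nt^{m/2},\qquad \gamma_t=\frac{\operatorname{vol}(\mathcal M)}{t(4\pi t)^{m/2}},\qquad \beta=\frac{\gamma_t}{n-1}\asymp\frac1{Nt},\qquad k_{ij}=k_t(x_i,x_j).
$$
The expected weighted degree is of order $N$. The Hilbert cellular sheaf of [1] restricts from $x_i$ to the edge $\{x_i,x_j\}$ by $\sqrt{k_{ij}}$ times transport to the midpoint. Its Laplacian, multiplied by $\beta$, is
$$
(L_n\mathbf v)_i=\beta\sum_{j\ne i}k_{ij}\,(\mathbf v_i-P_{x_j\to x_i}\mathbf v_j),\qquad \mathbf v\in\mathcal H^n.\tag{4}
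$$
It is nonnegative and self-adjoint for $\langle\mathbf v,\mathbf w\rangle_n=\frac1n\sum_i\langle\mathbf v_i,\mathbf w_i\rangle$. Using $n$ in place of $n-1$ in $\beta$ changes $(1+L_n)^{-1}$ by at most $1/n$ in norm.

Write $\delta S(x,y)=S(x)-P_{y\to x}S(y)$. The rescaled *point-cloud Laplacian* of [1] and its expectation are
$$
\hat L_nS(x)=\frac{\gamma_t}{n}\sum_jk_t(x,x_j)\,\delta S(x,x_j),\qquad \Delta^tS(x)=\gamma_t\int k_t(x,y)\,\delta S(x,y)\,d\mu(y).\tag{5}
$$
The operator $\Delta^t$ is self-adjoint, with quadratic form $\mathcal Q_t(S)=\frac{\gamma_t}2\iint k_t|\delta S|^2\,d\mu\,d\mu$. By (1), $0\le\Delta^t\le C/t$.

Define the energy norms
$$
\|\mathbf v\|_{1,n}^2=\langle\mathbf v,(1+L_n)\mathbf v\rangle_n,\qquad \|S\|_{1,t}^2=\|S\|^2+\mathcal Q_t(S).
$$
For $S\in L^2$, the sampled signal $R_nS=(S(x_i))_i$ is defined almost surely, and
$$
\mathbb E\|R_nS\|_n^2=\|S\|^2,\qquad \mathbb E\langle R_nS,L_nR_nS\rangle_n=\mathcal Q_t(S).\tag{6}
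$$
We write $\mathbf v^{(n)}\rightsquigarrow S$ if $\mathbb E\|\mathbf v^{(n)}-R_nS\|_n^2\to0$.

**Signal Sampling.** Let $\Pi_d(x)$ be orthogonal projections on $\mathcal H$ of rank at most $d$, strongly Borel in $x$ and increasing in $d$. Put $H^1_d=\{T\in H^1:\Pi_dT=T\}$. We call $(\Pi_d)$ *admissible* if $\bigcup_dH^1_d$ is dense in $H^1$.

Admissible families always exist: take a dense sequence $T_1,T_2,\dots$ in $H^1$ and project onto the span of $T_1(x),\dots,T_d(x)$. For a Fréchet connection, coordinate projections in a smooth global unitary frame are admissible.

Let $L_{n,d}$ be the compression of $L_n$ to $\bigoplus_i\operatorname{ran}\Pi_d(x_i)$. It is the Laplacian of a subsheaf with finite-dimensional stalks [11, Proposition 11]. The proofs in [1] use the transport of the projected connection instead. The two constructions agree when the projections commute with transport.

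## 5 Theoretical Convergence Guarantees

Throughout this section $P$ is an arbitrary measurable connection, and
$$
\ell(t)=\begin{cases}1,&m\ge3,\\ \log(1/t),&m=2,\\ t^{-1/2},&m=1.\end{cases}
$$
All proofs are in Appendix B.

**Theorem 1 (Convergence of the Hilbert Sheaf Laplacian).** *Let $t=t_n\to0$.*

**(A)** *Let $S$ be a square-integrable Borel section and let $x\in\mathcal M$. Suppose that, as $\xi\to0$ in $T_x\mathcal M$,*
$$
P_{\exp_x\xi\to x}S(\exp_x\xi)=S(x)+F_1\xi+\tfrac12F_2(\xi,\xi)+o(|\xi|^2),
$$
*with $F_1$ linear and $F_2$ bilinear. If $nt^{m/2+1}\to\infty$, then $\hat L_nS(x)\to-\operatorname{tr}F_2$ in mean square.*

**(B)** *For every $S\in H^2$,*
$$
\mathbb E\|\hat L_nS-\Delta_\nabla S\|^2=\frac{\operatorname{vol}(\mathcal M)\,(\mathcal Q(S)+o(1))}{(8\pi)^{m/2}\,nt^{m/2+1}}+o(1).
$$
*The error tends to zero if $nt^{m/2+1}\to\infty$. When $\mathcal Q(S)>0$, this condition is also necessary.*

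**(C)** *If $nt^{m/2}/\ell(t)\to\infty$, then for every $S\in L^2$ and every bounded continuous $g:[0,\infty)\to\mathbb R$,*
$$
g(L_n)R_nS\rightsquigarrow g(\Delta_\nabla)S .
$$
*Conversely, if this holds for $g(\lambda)=(1+\lambda)^{-1}$ and a single $S\notin\ker\Delta_\nabla$, then $nt^{m/2}\to\infty$.*

For a Fréchet connection and $S\in C^2$, the expansion in (A) holds everywhere, with $-\operatorname{tr}F_2=\Delta_\nabla S(x)$. The bandwidths of [1] satisfy $nt^{m/2+1}\to\infty$. Thus (A) and (B) contain [1, Theorem 1].

Part (C) reaches bandwidths at which the error in (B) diverges. It concerns the self-adjoint operator $L_n$ that a network uses. The filter statements of [1] are formulated for $\hat L_n$, which involves point evaluations and is not a self-adjoint operator on $L^2$.

**Sampling Error.** Part (C) rests on the following finite-sample estimate.

**Theorem 2 (Uniform Two-Sided Bound).** *Let $S\in L^2$ and $u_t=(1+\Delta^t)^{-1}S$. If $N\ge C_0\ell(t)$, then*
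$$
\frac{c}{1+N}\,\mathcal Q_t(u_t)\ \le\ \mathbb E\big\|(1+L_n)^{-1}R_nS-R_nu_t\big\|_{1,n}^2\ \le\ \frac{C\,\ell(t)}{N}\,\mathcal Q_t(u_t).\tag{7}
$$
*The lower bound holds for all $n\ge2$. The constants do not depend on $\mathcal H$, $P$ or $S$.*

Note that $\mathcal Q_t(u_t)\le\langle S,u_t\rangle\le\|S\|^2$. For $m\ge3$, the two sides of (7) have the same order.

**Corollary 1 (Rate).** *Suppose $u=(1+\Delta_\nabla)^{-1}S$ lies in $H^j$, where $j\in\{2,3\}$. If $N\ge C_0\ell(t)$, then*
$$
\big(\mathbb E\|(1+L_n)^{-1}R_nS-R_nu\|_{1,n}^2\big)^{1/2}\le C\Big(t^{(j-1)/2}+\sqrt{\ell(t)/N}\Big)\|u\|_{H^j}.
$$

For $j=3$ and $m\ge3$, the choice $t=n^{-2/(m+4)}$ gives the rate $n^{-2/(m+4)}$. This is the exponent obtained for scalar eigenpairs in [6]. Here it holds for resolvents of every measurable connection, without a logarithm.

**Finite Rank Convergence.** The ranks in [1, Theorem 2] come from a diagonal argument and depend on the signal. With compression, any diverging sequence works.

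**Theorem 3 (Finite-Rank Approximation).** *Let $(\Pi_d)$ be admissible. If $t\to0$, $N/\ell(t)\to\infty$ and $d_n\to\infty$, then*
$$
g(L_{n,d_n})\Pi_{d_n}R_nS\rightsquigarrow g(\Delta_\nabla)S
$$
*for every $S\in L^2$ and every bounded continuous $g$.*

A HilbNet is a finite recursion $S^{l+1}_p=\sigma\big(\sum_qg^l_{p,q}(\Delta_\nabla)S^l_q\big)$ with finitely many channels. We assume that the filters are bounded and continuous. We also assume that $\sigma$ acts fiberwise through a Borel map $\sigma(x,h)$, uniformly Lipschitz in $h$, with $\sigma(x,0)=0$. The discretized network has inputs $\Pi_{d_n}R_nS^0_q$ and filters $g(L_{n,d_n})\Pi_{d_n}$.

**Corollary 2 (Convergence in Architecture and Transferability).** *Under the hypotheses of Theorem 3, for all inputs in $L^2$, each discrete channel satisfies $\mathbf s^l_p\rightsquigarrow S^l_p$. For $T\in L^2$, the readout $\langle\mathbf s^l_p,R_nT\rangle_n$ converges in mean to $\langle S^l_p,T\rangle$. Hence any two such discretizations have asymptotically equal readouts.*

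**Failure of Spectral Convergence.** Convergence on each signal cannot be upgraded to convergence of spectra.

**Proposition 1.** *There is a time-delay connection on a flat three-torus, with smooth $\omega$, such that $\inf\operatorname{spec}\Delta_\nabla>0$, whereas $0\in\operatorname{spec}L_n$ almost surely for every $n$ and $t$.*

## 6 Conclusions

Consistency of Hilbert sheaf filters requires no smoothness of the connection or of the signal. The sampling error is controlled by a scalar inequality on the underlying graph, so it is insensitive to curvature and fiber dimension. For $m\ge3$ this identifies the exact sampling condition, $nt^{m/2}\to\infty$.

**Limitations.** For $m\le2$, our sufficient and necessary conditions differ by the factor $\ell(t)$, and we do not close this gap. We treat uniform sampling, Gaussian weights and known transports. Our rates concern the resolvent, while convergence for general filters is qualitative.

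## A Mathematical Background

### A.1 Fréchet Connections

In a local unitary frame, a compatible Fréchet connection is the ordinary derivative plus a smooth one-form with values in the bounded skew operators. Its parallel transport satisfies (2). Differentiation along geodesics gives $X^j\tilde S=\nabla^jS(\theta,\dots,\theta)$ for $S\in C^j$. Averaging over $\theta$ gives $\mathcal Q(S)=\|\nabla S\|^2$.

Conversely, let $S\in H^1$. Regard a smooth bundle-valued one-form $\Xi$ as a function on $T^1\mathcal M$. Then $X\Xi=(\nabla_\theta\Xi)(\theta)$, so
$$
\langle S,\nabla^*\Xi\rangle=-m\langle\tilde S,X\Xi\rangle=m\langle X\tilde S,\Xi\rangle .
$$
Thus $S$ has a weak covariant derivative in $L^2$. The connection form is locally bounded, so the ordinary weak derivatives of $S$ are locally in $L^2$. A partition of unity and mollification show that smooth sections are dense in $H^1$. Hence $\Delta_\nabla=\nabla^*\nabla$ as self-adjoint operators.

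### A.2 Polar Coordinates and the Heat Kernel

We use standard facts about closed manifolds [19]. The heat kernel of the scalar Laplacian $\Delta_{\mathcal M}\ge0$ at time $s$ is at most $C(1+s^{-m/2})$.

For $\zeta=(x,\theta)$, let $\Theta(\zeta,r)$ be the Jacobian of $\exp_x$ at $r\theta$ if $r$ is less than the cut distance $r_c(\zeta)$, and zero otherwise. For all $r\ge0$,
$$
0\le\Theta\le C,\qquad|\Theta(\zeta,r)-1|\le Cr^2,\qquad\Theta(\zeta,r)\le C\,\Theta(\zeta,r/2).\tag{8}
$$
The last bound holds because $\Theta$ is continuous and positive on the compact set $\{r\le r_c(\zeta)/2\}$.

Let $\rho_t$ be the law of $|Z|$, where $Z$ is a centered Gaussian vector in $\mathbb R^m$ with covariance $2tI$. Polar coordinates give the bilinear form of $\mathcal Q_t$ as
$$
\mathcal Q_t(S,T)=\frac1{2t}\iint\Theta(\zeta,r)\,\big\langle(\tilde S-U_r\tilde S)(\zeta),(\tilde T-U_r\tilde T)(\zeta)\big\rangle\,d\nu(\zeta)\,\rho_t(dr).\tag{9}
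$$

## B Proofs of Results

### B.1 Auxiliary Lemmas for Theorems 1 and 2

Let $\mathcal Q_t^0$ be (9) with $\Theta$ replaced by $1$. Put
$$
a_t(\lambda)=\frac1t\int(1-\cos r\lambda)\,\rho_t(dr),\qquad A_t=a_t(|X|),\qquad A=m|X|^2 .
$$
Since $U_r+U_{-r}=2\cos(r|X|)$, we have $\mathcal Q^0_t(S,T)=\langle A_t\tilde S,\tilde T\rangle$. If $S\in H^2$, then $S\in\operatorname{dom}\Delta_\nabla$ and $\langle\Delta_\nabla S,T\rangle=\langle A\tilde S,\tilde T\rangle$ for all $T\in L^2$. Moreover,
$$
c\min(\lambda^2,1/t)\le a_t(\lambda)\le m\lambda^2,\qquad m\lambda^2-a_t(\lambda)\le Ct\lambda^4 .\tag{10}
$$
The upper bounds follow from Taylor's formula and $\int r^2\rho_t(dr)=2mt$. For the lower bound, write $a_t(\lambda)=t^{-1}a_1(\sqrt t\lambda)$. The function $a_1$ is continuous and positive away from zero. It is asymptotic to $m\lambda^2$ at zero, and tends to $1$ at infinity by the Riemann–Lebesgue lemma.

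**Lemma 1 (Comparison of energies).** *For $S\in H^1$ and $T\in L^2$:*

1. $|\mathcal Q_t(T)-\mathcal Q_t^0(T)|\le C\|T\|^2$;
2. $|\mathcal Q_t(S,T)-\mathcal Q^0_t(S,T)|\le Ct\,\mathcal Q(S)^{1/2}\mathcal Q_t^0(T)^{1/2}$;
3. $\mathcal Q_t(S)\le C\mathcal Q(S)$, *and* $\mathcal Q_t(S)\to\mathcal Q(S)$ *as* $t\to0$;
4. $\mathcal Q_t(T)\le C\mathcal Q_{t/2}(T)$.

*Proof.* Item 1 follows from (8), (9) and $\|\tilde T-U_r\tilde T\|\le2\|T\|$.

Since $\|\tilde S-U_r\tilde S\|\le r\|X\tilde S\|$, the left side of item 2 is at most
$$
Ct^{-1}\|X\tilde S\|\int r^3\|\tilde T-U_r\tilde T\|\,\rho_t(dr).
$$
Cauchy–Schwarz and $\int r^6\rho_t(dr)\le Ct^3$ give item 2.

By (10) and dominated convergence in the spectral measure, $\mathcal Q_t^0(S)\le\mathcal Q(S)$ and $\mathcal Q^0_t(S)\to\mathcal Q(S)$. Item 3 now follows from item 2.

For item 4, let $w$ be the midpoint of $x$ and $y$. By (2), $|\delta T(x,y)|\le|\delta T(x,w)|+|\delta T(y,w)|$. Symmetry in $x,y$ and (8) give
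$$
\mathcal Q_t(T)\le\frac2t\iint\Theta(\zeta,r)\,|(\tilde T-U_{r/2}\tilde T)(\zeta)|^2\,d\nu\,\rho_t(dr)\le C\mathcal Q_{t/4}(T),
$$
because $r/2$ has law $\rho_{t/4}$. Finally, $k_{t/4}\le k_{t/2}$ gives $\mathcal Q_{t/4}\le C\mathcal Q_{t/2}$. ∎

**Lemma 2 (Bias).** *Let $S\in L^2$, $u_t=(1+\Delta^t)^{-1}S$ and $u=(1+\Delta_\nabla)^{-1}S$. As $t\to0$:*

1. $\|u_t-u\|_{1,t}\to0$ *and* $\mathcal Q_t(u_t)\to\mathcal Q(u)$;
2. *if $u\in H^j$ with $j\in\{2,3\}$, then $\|u_t-u\|_{1,t}\le Ct^{(j-1)/2}\|u\|_{H^j}$ for all $t\le t_0$;*
3. *if $S\in H^2$, then $\Delta^tS\to\Delta_\nabla S$ in $L^2$.*

*Proof.* (1) We have $\|u_t\|_{1,t}\le\|S\|$, so $A_t^{1/2}\tilde u_t$ is bounded by Lemma 1(1). Any sequence $t\to0$ therefore has a subsequence along which $u_t\rightharpoonup u_*$ and $A_t^{1/2}\tilde u_t\rightharpoonup F$ weakly.

For $F'\in\operatorname{dom}X$, (10) gives $A_t^{1/2}F'\to A^{1/2}F'$ in norm. Hence $\langle F,F'\rangle=\langle\tilde u_*,A^{1/2}F'\rangle$. By self-adjointness, $u_*\in H^1$ and $F=A^{1/2}\tilde u_*$. For $T\in H^1$, Lemma 1(2) now yields
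$$
\langle S,T\rangle=\langle u_t,T\rangle+\mathcal Q_t(u_t,T)\longrightarrow\langle u_*,T\rangle+\mathcal Q(u_*,T).
$$
Thus $u_*=u$, and the whole family converges weakly. By Lemma 1(3),
$$
\|u_t-u\|_{1,t}^2=\langle S,u_t\rangle-2\langle S,u\rangle+\|u\|^2+\mathcal Q_t(u)\to0 .
$$
Since $\mathcal Q_t^{1/2}$ is a seminorm, we also get $\mathcal Q_t(u_t)\to\mathcal Q(u)$.

(2) With $T=u_t-u$,
$$
\|T\|_{1,t}^2=\langle\Delta_\nabla u,T\rangle-\mathcal Q_t(u,T)=\langle(A-A_t)\tilde u,\tilde T\rangle+(\mathcal Q^0_t-\mathcal Q_t)(u,T).
$$
For $\lambda\ge0$, (10) gives $m\lambda^2-a_t(\lambda)\le C\min(t\lambda^3,\sqrt t\lambda^2)\,a_t(\lambda)^{1/2}$. Together with Lemma 1(2), this bounds the right side by $Ct^{(j-1)/2}\|u\|_{H^j}\mathcal Q_t^0(T)^{1/2}$. By Lemma 1(1), $\mathcal Q^0_t(T)\le C\|T\|_{1,t}^2$, which proves the claim.

(3) Since $\mathcal Q_t^0(T)\le2\|T\|^2/t$, testing against $T\in L^2$ and using Lemma 1(2) gives
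$$
\|\Delta^tS-\Delta_\nabla S\|\le\|(A_t-A)\tilde S\|+C\sqrt t\,\mathcal Q(S)^{1/2}.
$$
This tends to zero by (10) and dominated convergence. ∎

### B.2 Key Lemmas for Theorem 2

In this subsection we delete $x_n$, and indices run over $1,\dots,n-1$. For a real vector $h$, put
$$
\mathcal D(h)=\sum_{i<j}k_{ij}(h_i-h_j)^2,\qquad\mathcal N(h)=\sum_ih_i^2+\beta\mathcal D(h),
$$
and for $y\in\mathcal M$ define
$$
\kappa(y)=\sup_{h\ne0}\frac{\beta\sum_ik_t(x_i,y)h_i^2}{\mathcal N(h)}.
$$
These quantities do not involve the connection.

**Lemma 3 (Averaged Hardy inequality).** *If $N\ge C_0\ell(t)$, then for every $y$ and $i$,*
$$
\mathbb E[\kappa(y)^2\mid x_i]\le K^2,\qquad K:=C\ell(t)/N .
$$

*Proof.* By symmetry take $i=1$. All probabilities in this proof are conditional on $x_1$. Take $C_0\ge4$, so that $n\ge N\ge4$. For $z\in\mathcal M$, define
$$
\eta_i(z)=e^{-d_{\mathcal M}(z,x_i)^2/t},\qquad D=\sum_i\eta_i,\qquad D_+=\sum_i\eta_i^{1/2},\qquad Y=1+\frac ND+\frac{D_+}N .
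$$

*Step 1: $\sup_z\mathbb EY(z)^{10}\le C$.* Independence, (1) and the inequality $e^s\le1+2s$ on $[0,1]$ give
$$
\mathbb Ee^{D_+(z)/N}\le e\,(1+Ct^{m/2}/N)^{n}\le C.
$$

Next let $1\le s\le s_{\max}:=\operatorname{diam}(\mathcal M)/\sqrt t$. The number of points among $x_2,\dots,x_{n-1}$ in $B(z,s\sqrt t)$ is binomial. By (1), its mean is at least $2c_1Ns^m$, where $c_1>0$ depends only on $\mathcal M$. By Chernoff's bound, this number is less than $c_1N$ with probability at most $e^{-c_1Ns^m/4}$. Otherwise $D(z)\ge c_1Ne^{-s^2}$. For $s>s_{\max}$ the last inequality holds surely.

For $1\le s\le s_{\max}$ we have $Ns^m\ge cC_0s^2$. This is immediate when $m\ge2$, and follows from $N\ge C_0t^{-1/2}$ when $m=1$. For $C_0$ large enough, therefore,
$$
\mathbb P\big(c_1N/D(z)>e^{s^2}\big)\le e^{-11s^2}\qquad(s\ge1).
$$
This bounds the tenth moment of $N/D(z)$.

*Step 2: scalar interpolation.* Put $p_i=\eta_i/D$ and $\bar h=\sum_ip_ih_i$. This function is Lipschitz, and almost everywhere
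$$
\nabla\bar h=\sum_ip_i(h_i-\bar h)\nabla\log\eta_i .
$$
We have $\eta_i|\nabla\log\eta_i|^2\le Ct^{-1}\eta_i^{1/2}$ and $\sum_ip_i(h_i-\bar h)^2=\sum_{i<j}p_ip_j(h_i-h_j)^2$. By Cauchy–Schwarz,
$$
\bar h^2\le\frac1D\sum_i\eta_ih_i^2,\qquad|\nabla\bar h|^2\le\frac{CD_+}{tD^3}\sum_{i<j}\eta_i\eta_j(h_i-h_j)^2 .
$$
The triangle inequality gives $(\eta_i\eta_j)^{1/2}\le k_{ij}$, so $\int\eta_i\eta_j\,d\mu\le Ct^{m/2}k_{ij}$. Also $1/D\le Y/N$ and $D_+/D^3\le Y^4/N^2$. Since $\beta\asymp1/(Nt)$, we obtain
$$
\int(\bar h^2+|\nabla\bar h|^2)\,Y^{-4}\,d\mu\le\frac{Ct^{m/2}}N\,\mathcal N(h).\tag{11}
$$

*Step 3: a local mean.* Let $\psi$ be the indicator of $B(y,\sqrt t)$ divided by its measure. Put $\phi=(1+\Delta_{\mathcal M})^{-1}\psi$ and $\Psi=\phi^2+|\nabla\phi|^2$. These functions are deterministic. The bound $\|\psi\|^2\le Ct^{-m/2}$ and the heat kernel bound give
$$
\int\Psi\,d\mu=\int_0^\infty e^{-s}\langle\psi,e^{-s\Delta_{\mathcal M}}\psi\rangle\,ds\le C\int_0^\infty e^{-s}\min(t^{-m/2},1+s^{-m/2})\,ds\le Ct^{1-m/2}\ell(t).
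$$
Let $h_*=\int\psi\bar h\,d\mu=\int(\phi\bar h+\nabla\phi\cdot\nabla\bar h)\,d\mu$. By Cauchy–Schwarz, (11) and $D\le NY$,
$$
D(y)h_*^2\le Ct^{m/2}\,Y(y)\Big(\int\Psi Y^4d\mu\Big)\mathcal N(h).
$$

For $z\in B(y,\sqrt t)$ we have
$$
d_{\mathcal M}(x_i,x_j)^2\le3\big(d_{\mathcal M}(x_i,y)^2+t+d_{\mathcal M}(z,x_j)^2\big),
$$
and hence $\eta_i(y)\eta_j(z)\le e\,k_{ij}$. Jensen's inequality and $\mathcal D\le CNt\,\mathcal N$ give
$$
\sum_i\eta_i(y)(h_i-h_*)^2\le\int\frac{\psi(z)}{D(z)}\sum_{i,j}\eta_i(y)\eta_j(z)(h_i-h_j)^2\,d\mu(z)\le Ct\Big(\int\psi Yd\mu\Big)\mathcal N(h).
$$
Thus $\Lambda(y):=\sup_{h\ne0}\sum_i\eta_i(y)h_i^2/\mathcal N(h)$ satisfies
$$
\Lambda(y)\le Ct^{m/2}Y(y)\int\Psi Y^4d\mu+Ct\int\psi Yd\mu .
$$
By Step 1 and Hölder's inequality, $\mathbb E[Y(y)^2Y(z)^8]\le C$. Minkowski's integral inequality now gives $(\mathbb E\Lambda(y)^2)^{1/2}\le Ct\ell(t)$, uniformly in $y$.

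*Step 4: widening the kernel.* For $z\in B(x_i,\sqrt t)$, we have $\eta_i(z)\ge e^{-1}$ and $k_{2t}(y,z)\ge e^{-1/4}k_t(x_i,y)$. Therefore
$$
k_t(x_i,y)\le Ct^{-m/2}\int k_{2t}(y,z)\eta_i(z)\,d\mu(z),
$$
and so $\kappa(y)\le C\beta t^{-m/2}\int k_{2t}(y,z)\Lambda(z)\,d\mu(z)$. Minkowski's inequality and (1) yield
$$
(\mathbb E\kappa(y)^2)^{1/2}\le C\beta t\ell(t)\le C\ell(t)/N.\qquad∎
$$

Let $L'$ be the operator (4) on the first $n-1$ vertices, with the same $\beta$. Put $G=(1+L')^{-1}$. On $\mathcal H^{n-1}$ we use the unnormalized inner product, and we write $|\mathbf f|_G^2=\langle\mathbf f,G\mathbf f\rangle$.

**Lemma 4 (Diamagnetic bound).** *If $\mathbf f_i=\beta k_t(x_i,y)w_i$ with $w_i\in\mathcal H$, then*
$$
|\mathbf f|_G^2\le\kappa(y)\sum_i\beta k_t(x_i,y)|w_i|^2 .
$$

*Proof.* Let $\mathbf z=G\mathbf f$ and $h_i=|\mathbf z_i|$. By unitarity, $|h_i-h_j|\le|\mathbf z_i-P_{x_j\to x_i}\mathbf z_j|$. Hence $\mathcal N(h)\le\langle\mathbf z,(1+L')\mathbf z\rangle=|\mathbf f|_G^2$. By Cauchy–Schwarz,
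$$
|\mathbf f|_G^4=\langle\mathbf f,\mathbf z\rangle^2\le\Big(\sum_i\beta k_t(x_i,y)|w_i|^2\Big)\kappa(y)\,\mathcal N(h),
$$
and the claim follows. ∎

### B.3 Proof of Theorem 2

Write
$$
\mathbf v=(1+L_n)^{-1}R_nS,\qquad\mathbf e=\mathbf v-R_nu_t,\qquad\epsilon^2=\mathbb E\|\mathbf e\|_{1,n}^2,\qquad q^2=\mathcal Q_t(u_t).
$$
All cochains below are square-integrable, since $\|L_n\|\le2\gamma_t$ and the resolvents are contractions. The residual $\mathbf r=(1+L_n)\mathbf e=R_n\Delta^tu_t-L_nR_nu_t$ has components
$$
\mathbf r_i=\sum_{j\ne i}\xi_{ij},\qquad\xi_{ij}=\frac{\Delta^tu_t(x_i)}{n-1}-\beta k_{ij}\,\delta u_t(x_i,x_j).\tag{12}
$$
Each $\xi_{ij}$ depends only on $(x_i,x_j)$ and has mean zero in $x_j$.

**Upper bound.** By exchangeability,
$$
\epsilon^2=\mathbb E\langle\mathbf r,\mathbf e\rangle_n=\mathbb E\sum_{i<n}\langle\xi_{in},\mathbf v_i-u_t(x_i)\rangle .
$$
Let $\mathbf v'=G\,(S(x_i))_{i<n}$. The vector $\mathbf v'_i-u_t(x_i)$ does not depend on $x_n$, so we may replace $u_t(x_i)$ by $\mathbf v_i'$ in the last expectation. The first $n-1$ equations for $\mathbf v$ give
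$$
(\mathbf v_i)_{i<n}-\mathbf v'=-G\mathbf f,\qquad\mathbf f_i=\beta k_{in}(\mathbf v_i-P_{x_n\to x_i}\mathbf v_n).
$$
Put $\mathbf b(y)_i=\beta k_t(x_i,y)\,\delta u_t(x_i,y)$ and $\bar{\mathbf b}=\int\mathbf b(y)\,d\mu(y)$. Then $(\xi_{in})_{i<n}=\bar{\mathbf b}-\mathbf b(x_n)$, and therefore
$$
\epsilon^2=\mathbb E\langle\mathbf b(x_n)-\bar{\mathbf b},G\mathbf f\rangle\le\mathbb E\big[\,|\mathbf b(x_n)-\bar{\mathbf b}|_G\,|\mathbf f|_G\big].\tag{13}
$$

By Lemma 4, $|\mathbf f|_G^2\le\kappa(x_n)W$, where $W=\sum_{i<n}\beta k_{in}|\mathbf v_i-P_{x_n\to x_i}\mathbf v_n|^2$. Exchangeability, (6) and the triangle inequality give
$$
\mathbb EW=2\,\mathbb E\langle\mathbf v,L_n\mathbf v\rangle_n\le2(q+\epsilon)^2 .\tag{14}
$$

Next let $J(y)=\sum_{i<n}\beta k_t(x_i,y)|\delta u_t(x_i,y)|^2$, so that $\int\mathbb EJ\,d\mu=2q^2$. Lemma 4 and Jensen's inequality give
$$
|\mathbf b(y)-\bar{\mathbf b}|_G^2\le2\kappa(y)J(y)+2\int\kappa(y')J(y')\,d\mu(y').
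$$
The $i$-th term of $J(y')$ depends on the sample only through $x_i$. By Lemma 3 and Cauchy–Schwarz, $\mathbb E[\kappa(y)\kappa(y')\mid x_i]\le K^2$. Hence $\mathbb E[\kappa(y)\kappa(y')J(y')]\le K^2\,\mathbb EJ(y')$, including when $y=y'$. Since $x_n$ is independent of the other points,
$$
\mathbb E\big[\kappa(x_n)\,|\mathbf b(x_n)-\bar{\mathbf b}|_G^2\big]\le8K^2q^2 .\tag{15}
$$

Applying Cauchy–Schwarz to (13), and using (14) and (15), we get
$$
\epsilon^2\le4Kq(q+\epsilon)\le4Kq^2+8K^2q^2+\tfrac12\epsilon^2 .
$$
As $K=C\ell(t)/N\le C/C_0$, this gives $\epsilon^2\le C\ell(t)q^2/N$.

**Lower bound.** Since $k_t^2=k_{t/2}$, every $T\in L^2$ satisfies
$$
\gamma_t^2\iint k_t^2|\delta T|^2\,d\mu\,d\mu=2^{-m/2}\gamma_t\,\mathcal Q_{t/2}(T).\tag{16}
$$
Given $x_1$, the vectors $\xi_{1j}$ are independent and centered. Also $\|\Delta^tu_t\|^2\le Cq^2/t$, because $0\le\Delta^t\le C/t$. By (16) and Lemma 1(4),
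$$
\mathbb E\|\mathbf r\|_n^2=\beta\Big(2^{-m/2}\mathcal Q_{t/2}(u_t)-\gamma_t^{-1}\|\Delta^tu_t\|^2\Big)\ge\beta(c-Ct^{m/2})q^2\ge\tfrac c2\beta q^2,\tag{17}
$$
provided $t_0$ is small enough.

The same conditional independence gives
$$
\mathbb E[k_{1j}|\mathbf r_1|^2\mid x_1]=\mathbb E[k_{1j}|\xi_{1j}|^2\mid x_1]+\mathbb E[k_{1j}\mid x_1]\;\mathbb E[|\mathbf r_1-\xi_{1j}|^2\mid x_1].
$$
By $k_{1j}\le1$ and (1), the sum over $j\ne1$ is at most $(1+CN)\,\mathbb E[|\mathbf r_1|^2\mid x_1]$. Now $\langle\mathbf r,L_n\mathbf r\rangle_n\le\frac{2\beta}n\sum_i\sum_{j\ne i}k_{ij}|\mathbf r_i|^2$ and $1\le C\beta N$. Hence
$$
\mathbb E\|\mathbf r\|_{1,n}^2\le C\beta(1+N)\,\mathbb E\|\mathbf r\|_n^2 .
$$
Finally, $\|\mathbf r\|_n^2=\langle(1+L_n)\mathbf e,\mathbf r\rangle_n$ implies
$$
(\mathbb E\|\mathbf r\|_n^2)^2\le\epsilon^2\,\mathbb E\|\mathbf r\|_{1,n}^2.
$$
Combining the last two displays with (17) gives $\epsilon^2\ge cq^2/(1+N)$. ∎

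### B.4 Proof of Theorem 1 and Corollary 1

**Part (A).** Since $S\in L^2$, the region outside a fixed small ball around $x$ contributes an exponentially small amount to both moments computed below. Inside the ball we use normal coordinates, where the Jacobian is $1+O(|\xi|^2)$.

In the mean $\Delta^tS(x)$, the linear term cancels by symmetry. The quadratic term tends to $-\operatorname{tr}F_2$, because the Gaussian has covariance $2tI$. The remainder contributes $o(1)$, and the Jacobian correction contributes $O(\sqrt t)$.

Since $|\delta S(x,y)|=O(d_{\mathcal M}(x,y))$ near $x$, the variance is at most
$$
\frac{\gamma_t^2}n\int k_t(x,y)^2|\delta S(x,y)|^2d\mu(y)=O\Big(\frac1{nt^{m/2+1}}\Big).
$$

**Part (B).** Independence and (16) give the identity
$$
\mathbb E\|\hat L_nS-\Delta_\nabla S\|^2=\|\Delta^tS-\Delta_\nabla S\|^2+\frac1n\Big(2^{-m/2}\gamma_t\mathcal Q_{t/2}(S)-\|\Delta^tS\|^2\Big).
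$$
Apply Lemma 1(3) and Lemma 2(3).

**Part (C), sufficiency, and Corollary 1.** Keep the notation of B.3 and let $u=(1+\Delta_\nabla)^{-1}S$. By Theorem 2 and (6),
$$
\big(\mathbb E\|\mathbf v-R_nu\|_{1,n}^2\big)^{1/2}\le C\sqrt{\ell(t)/N}\,\|S\|+\|u_t-u\|_{1,t}.\tag{18}
$$
Corollary 1 follows from Lemma 2(2) and $\|S\|\le C\|u\|_{H^j}$. For arbitrary $S\in L^2$, the right side of (18) tends to zero by Lemma 2(1).

We pass to general filters by the usual Stone–Weierstrass argument [18, Section VIII.7]. The map $\Phi_n(g)=g(L_n)$ is linear and multiplicative, and $\|\Phi_n(g)\|\le\|g\|_\infty$. It is strongly measurable in the sample, by polynomial approximation on $[0,2\gamma_t]$. Let $\mathcal A$ be the set of bounded continuous $g$ such that, for all $S\in L^2$,
$$
\mathbf w^{(n)}\rightsquigarrow S\quad\Longrightarrow\quad\Phi_n(g)\mathbf w^{(n)}\rightsquigarrow g(\Delta_\nabla)S.\tag{19}
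$$
Then $\mathcal A$ is a uniformly closed algebra. It contains $1$ and, by (18), the function $(1+\lambda)^{-1}$. It therefore contains every continuous function that has a finite limit at infinity.

Let $g$ be bounded and continuous, and let $\chi:[0,\infty)\to[0,1]$ be continuous with compact support. Both $g\chi$ and $1-\chi$ lie in $\mathcal A$. Writing $\Phi_n(g)=\Phi_n(g\chi)+\Phi_n(g)\Phi_n(1-\chi)$, we find
$$
\limsup_n\big(\mathbb E\|\Phi_n(g)\mathbf w^{(n)}-R_ng(\Delta_\nabla)S\|_n^2\big)^{1/2}\le2\|g\|_\infty\|(1-\chi)(\Delta_\nabla)S\| .
$$
Letting $\chi\uparrow1$ proves (19) for $g$.

**Part (C), necessity.** By (12), $\mathbb E\langle\mathbf r,R_nu_t\rangle_n=0$. Hence
$$
\epsilon^2=\mathbb E\langle\mathbf r,\mathbf v\rangle_n=\mathbb E\langle\mathbf e,R_nS\rangle_n\le\|S\|\,(\mathbb E\|\mathbf e\|_n^2)^{1/2}.
$$
If $\mathbf v\rightsquigarrow u$, the right side tends to zero, because $u_t\to u$ in $L^2$. The lower bound of Theorem 2 then gives $\mathcal Q_t(u_t)/(1+N)\to0$.

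By Lemma 2(1), $\mathcal Q_t(u_t)\to\mathcal Q(u)$. This limit is positive, since otherwise $S=u\in\ker\Delta_\nabla$. Thus $N\to\infty$. ∎

### B.5 Proof of Theorem 3 and Corollary 2

We use Céa's argument. The cochain $\mathbf v^d=(1+L_{n,d})^{-1}\Pi_dR_nS$ is the $\|\cdot\|_{1,n}$-orthogonal projection of $\mathbf v$ onto the truncated cochains. For $T\in H^1_d$, the cochain $R_nT$ is almost surely truncated. Therefore
$$
\|\mathbf v^d-R_nu\|_{1,n}\le\|\mathbf v-R_nT\|_{1,n}+\|\mathbf v-R_nu\|_{1,n}\le2\|\mathbf v-R_nu\|_{1,n}+\|R_n(u-T)\|_{1,n}.
$$
By (6), (18) and Lemma 1(3),
$$
\big(\mathbb E\|\mathbf v^d-R_nu\|_{1,n}^2\big)^{1/2}\le C\Big(\sqrt{\ell(t)/N}\,\|S\|+\|u_t-u\|_{1,t}+\inf_{T\in H_d^1}\|u-T\|_{H^1}\Big).
$$
The last term does not depend on $n$ or $t$, and it tends to zero as $d\to\infty$.

Admissibility also gives $\Pi_dS\to S$ in $L^2$. Hence the maps $\Phi_n(g)=g(L_{n,d_n})\Pi_{d_n}$ satisfy (19) for $g=1$ and $g=(1+\lambda)^{-1}$. They are linear, multiplicative and contractive, so the argument of B.4 gives (19) for every bounded continuous $g$. This proves Theorem 3.

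The relation $\rightsquigarrow$ is preserved by finite sums and, by (19), by filters. It is preserved by $\sigma$, which is Lipschitz and commutes with sampling. Induction on the layers gives $\mathbf s_p^l\rightsquigarrow S_p^l$. Finally, $\langle\mathbf s^l_p-R_nS^l_p,R_nT\rangle_n\to0$ in mean by Cauchy–Schwarz, and $\langle R_nS^l_p,R_nT\rangle_n\to\langle S^l_p,T\rangle$ in mean by the law of large numbers. ∎

### B.6 Proof of Proposition 1

Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^3$, with coordinates $y_1,y_2,y_3$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mathbb R/2\pi\mathbb Z)$. Take the connection of Example 2 with
$$
\omega=\cos y_3\,dy_1+\sin y_3\,dy_2 .
$$
Transport preserves each plane $\operatorname{span}(\cos p\tau,\sin p\tau)\cong\mathbb C$, $p\ge1$, and acts there as the smooth connection $d+ip\omega$. By Appendix A.1, $\mathcal Q$ is the direct sum of the corresponding energies.

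On the Fourier mode $\xi\in\mathbb Z^2$ in $(y_1,y_2)$, the energy of a profile $f(y_3)$ is
$$
\int\Big(|f'|^2+|\xi+p(\cos y_3,\sin y_3)|^2|f|^2\Big)\,dy_3 .
$$
The potential is at least $1$ on a half-circle where $\xi\cdot(\cos y_3,\sin y_3)\ge0$. By the Poincaré inequality, the energy is at least $c\int|f|^2dy_3$, uniformly in $p$ and $\xi$. Hence $\Delta_\nabla\ge c$.

Now fix the sample, and let $\tau_{ij}$ be the delay along the edge $\{x_i,x_j\}$. The constant cochain $\mathbf v_i=\cos p\tau$ has Rayleigh quotient
$$
\frac\beta n\sum_{i<j}k_{ij}\,\big(2-2\cos p\tau_{ij}\big).
$$
By Dirichlet's simultaneous approximation theorem, a suitable integer $p\ge1$ brings all the finitely many numbers $p\tau_{ij}$ arbitrarily close to $2\pi\mathbb Z$. The quotient is then arbitrarily small. Since $L_n\ge0$, we conclude that $0\in\operatorname{spec}L_n$. ∎
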